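\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rn}[1]{\|#1\|_{\rm row}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\medskip}

\begin{document}

\title{Exponential Length of 2-Query Locally Decodable Codes\\
via an Elementary Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$-bit messages are encoded in $m$ bits, and that two queries
predict any chosen message bit with probability $1/2+\eps$ even after
$\delta m$ bits of the codeword have been changed. Kerenidis and de Wolf
used quantum information theory to show that $m\geq 2^{cn-1}$ for
$c=1-H(1/2+3\delta\eps/14)$, where $H$ is the binary entropy function.
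Later proofs expand the decoder into parities and then invoke an inequality
from matrix analysis. We give a self-contained proof of about one page that
keeps their spectral outline and needs neither step. It writes the decoder's
truth table into a matrix and compares two power series term by term. The
resulting constant is slightly better, with $1/4$ in place of $3/14$.
\end{abstract}

\section{Introduction}

An error-correcting code protects a message against damage to part of its
encoding. A locally decodable code (LDC) also lets a reader who wants one
bit of the message obtain it from a few bits of the damaged word. Roughly:
\begin{quote}
In a {\em $(q,\delta,\eps)$-locally decodable code}, any bit $x_i$ of an
$n$-bit message can be predicted with probability $1/2+\eps$ from $q$
queries to any word within distance $\delta m$ of the $m$-bit codeword $C(x)$.
\end{quote}
The standard example for $q=2$ is the Hadamard code, which lists the parities
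of all $2^n$ subsets of the message bits. Its decoder reads the parities of
two random subsets that differ only in $i$. Each query is uniformly
distributed, so with probability at least $1-2\delta$ both answers are intact
and reveal $x_i$.

Katz and Trevisan~\cite{kt} proved the first lower bounds on $m$, and
Goldreich et al.~\cite{gkst} showed that {\em linear\/} 2-query LDCs must be
exponentially long. Kerenidis and de Wolf~\cite{kw} removed the assumption of
linearity. They simulate the two queries by one quantum query, extract a
quantum random access code, and apply Nayak's bound~\cite{nayak}, which rests
on inequalities for von Neumann entropy. Their exponent has order
$\delta^2\eps^2n$, improved to $\delta\eps^2n$ in the journal version.

Several proofs without quantum information have appeared since. Ben-Aroya,
Regev, and de Wolf~\cite{brw} use a hypercontractive inequality for matrices,
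derived from a theorem of Ball, Carlen, and Lieb. Bri\"et~\cite{briet},
building on an argument of Pisier, forms matrices from the Fourier
coefficients of the decoder and applies a bound from the theory of Schatten
classes~\cite{tj}. The shortest proof we know of is the 2-query case of the
spectral method, as used for instance by Alrabiah et al.~\cite{agkm}. It first
puts the code in a {\em normal form}, where the decoder outputs the parity of
a random edge of a large matching. It then applies the {\em matrix Khintchine
inequality\/}~\cite{tropp} to a randomly signed sum of these matchings.
The deduction takes a few lines, and the work lies in the two quoted results.
With the normal form as stated in~\cite[Fact~2.4]{agkm}, the exponent has
order $\delta^2\eps^4n$, which is weaker than the original one.

\subsection{Results}

We prove the following directly from the definition of an LDC:
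\begin{quote}
Every binary $(2,\delta,\eps)$-LDC has $m\geq 2^{cn-1}$, where
$c=1-H(1/2+\delta\eps/4)$.
\end{quote}
Since $1/4>3/14$, this contains the main theorem of~\cite{kw}, including its
constant. The deepest fact used is that a real symmetric matrix has an
orthonormal basis of eigenvectors.

Two observations remove the two quoted results from the spectral proof.
First, if rows and columns are indexed by pairs (position, value), then
{\em any\/} function of two queried bits is a quadratic form, and its matrix
is the truth table. So there is no need for Fourier expansion, matchings, or
a separate treatment of parities of fewer than two bits. Second, the
difficulty in the matrix Khintchine inequality is to reorder factors that do
not commute. Here we only need to know that a product of our matrices has
entries at most~1, and this is clear in any order. The table compares the
proofs.

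\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Proof & Preparation of the decoder & Inequality invoked\\ \hline\hline
\cite{kw} & quantum simulation, smoothing & Nayak's bound\\ \hline
\cite{brw} & smoothing, matchings, Fourier expansion & Ball--Carlen--Lieb\\ \hline
\cite{briet} & smoothing, Fourier expansion & type of Schatten classes\\ \hline
\cite{agkm} & smoothing, matchings, Fourier expansion & matrix Khintchine\\ \hline
{\bf here} & {\bf smoothing} & {\bf none}\\ \hline
\end{tabular}
\caption{Ingredients of proofs of the exponential lower bound}
\end{table}

The contribution is this short route to the full theorem, and the individual
ideas have precedents. Playing a large eigenvalue against random signs is the
outline of~\cite{briet,agkm}. Smoothing is due to Katz and Trevisan~\cite{kt},
and we use it with dummy queries as in~\cite{briet}. Truth tables serve as
matrices in a quantum algorithm of Wehner and de Wolf~\cite[Lemma~1]{ww}, and
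Kothari and Manohar~\cite{km} describe decoders by indicators of their
answers. Termwise comparison of moments is the classical way to prove
Khintchine's inequality, and for traces it goes back to
Tomczak-Jaegermann~\cite{tj}.

Appendix~\ref{app}, which the main proof does not use, counts the same terms
more carefully. For non-adaptive 2-query decoders over an alphabet of size $s$
it gives $sm\geq\exp(\delta\eps^2n/(4s^2))$. This recovers the order of the
exponents obtained by quantum arguments in the journal version of~\cite{kw}
and, for decoders that read whole symbols, in~\cite{ww}.

\section{Preliminaries}

We write bits as $\pm1$ and let $H(p)=-p\log_2p-(1-p)\log_2(1-p)$.
Throughout, $0<\delta\leq1$ and $0<\eps\leq1/2$, and $\E_x$ is the average
over $x\in\pmo^n$.

\subsection{Matrices}

For a real $N\times N$ matrix $A$, let $\rn{A}=\max_u\sum_w|A_{uw}|$ be its
largest absolute row sum. The triangle inequality gives
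\begin{equation}\label{eqrow}
\rn{AB}\leq\rn{A}\rn{B}\qquad\mbox{and}\qquad\Tr A\leq N\rn{A}.
\end{equation}
If $S$ is real and symmetric and $v$ is a unit vector, then the eigenvalues
$\lambda_1,\ldots,\lambda_N$ of $S$ are real and the largest is at least
$v^TSv$. Hence
\begin{equation}\label{eqeig}
\Tr e^S=\sum_{r\geq0}\frac{\Tr S^r}{r!}=\sum_{u=1}^Ne^{\lambda_u}\geq e^{v^TSv}.
\end{equation}

\subsection{Codes}

A non-adaptive {\em 2-query decoder\/} has, for each $i\in[n]$, a distribution
on triples $(j,k,f)$, with $j,k\in[m]$ and $f:\pmo^2\to\pmo$. Given $i$ and a
word $y\in\pmo^m$, it draws a triple and outputs $f(y_j,y_k)$. We allow $j=k$,
and $f$ may ignore an argument, so decoders that sometimes make fewer queries
are included.

\begin{definition}
A map $C:\pmo^n\to\pmo^m$ is a {\em $(2,\delta,\eps)$-LDC} if some 2-query
decoder outputs $x_i$ with probability at least $1/2+\eps$, that is,
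$$
x_i\,\E[f(y_j,y_k)]\geq2\eps,
$$
for every $x$, every $i$, and every $y$ that differs from $C(x)$ in at most
$\delta m$ positions.
\end{definition}

The {\em load\/} of position $h$ on input $i$ is
$d_i(h)=\Pr[j=h]+\Pr[k=h]$. For each $i$ the loads sum to~2.

\section{Lower Bound for Codes Decodable with Two Queries}

There are two steps:
\begin{enumerate}
\item The decoder gives $2m\times2m$ matrices $A_1,\ldots,A_n$ with small row
sums, such that every signed sum $\sum_ix_iA_i$ has an eigenvalue of order $n$.
\item Such matrices need exponential dimension, because the moments of
$\sum_ix_iA_i$ are at most the dimension times those of the number $\sum_ix_i$.
\end{enumerate}

\subsection{From 2 queries to 1 matrix}

We first spread out the queries. This is the only use of error tolerance.

\begin{lemma}[after Katz and Trevisan]\label{lemsmooth}
A $(2,\delta,\eps)$-LDC has a 2-query decoder with all loads at most
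$4/(\delta m)$, such that $x_i\,\E[f(C(x)_j,C(x)_k)]\geq2\eps$ for all $x$
and $i$.
\end{lemma}

\begin{proof}
Fix $i$, and call a position {\em heavy\/} if its load under the given decoder
exceeds $2/(\delta m)$. At most $\delta m$ positions are heavy. Replace each
query to a heavy position by a query to a uniformly random position, and fix
the corresponding argument of $f$ to~1. On $C(x)$, the new decoder outputs what
the old one would if all heavy positions were overwritten by~1, so the
success guarantee holds. The unchanged queries contribute at most
$2/(\delta m)$ to any load, and the random ones at most
$2/m\leq2/(\delta m)$.
\end{proof}

\begin{theorem}\label{thmatrix}
For every $(2,\delta,\eps)$-LDC of length $m$ there are real symmetric
$2m\times2m$ matrices $A_1,\ldots,A_n$ and unit vectors $v_x$ such that, for
all $x$ and $i$,
$$
\rn{A_i}\leq1\qquad\mbox{and}\qquad x_i\,v_x^TA_iv_x\geq\delta\eps/2.
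$$
\end{theorem}

\begin{proof}
Index the coordinates by $[m]\times\pmo$. Let $v_x$ equal $1/\sqrt m$ at the
$m$ coordinates $(h,C(x)_h)$ and 0 elsewhere. Given $i$, draw $(j,k,f)$ from
the decoder of Lemma~\ref{lemsmooth}. Let $F$ be the matrix whose only nonzero
entries are the four values $F_{(j,a),(k,b)}=f(a,b)$, and put
$$
A_i=\frac{\delta m}{8}\,\E[F+F^T].
$$
Since $v_x^TFv_x=f(C(x)_j,C(x)_k)/m$, we have
$x_i\,v_x^TA_iv_x\geq\frac{\delta m}{8}\cdot\frac{2}{m}\cdot2\eps=\delta\eps/2$.
Row $(h,a)$ of $F$ has two entries $\pm1$ if $j=h$, and is zero otherwise. The
same holds for $F^T$ with $k$ in place of $j$. So this row of $A_i$ has
absolute sum at most $\frac{\delta m}{8}\cdot2d_i(h)\leq1$.
\end{proof}

\subsection{Exponential lower bound for the dimension}

\begin{theorem}\label{thdim}
Let $1/2<p<1$, and let $A_1,\ldots,A_n$ be real symmetric $N\times N$ matrices
with $\rn{A_i}\leq1$. Put $S_x=\sum_ix_iA_i$. If for every $x\in\pmo^n$ some
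unit vector $v_x$ has $v_x^TS_xv_x\geq(2p-1)n$, then $N\geq2^{(1-H(p))n}$.
\end{theorem}

\begin{proof}
The average of a monomial $x_{i_1}\cdots x_{i_r}$ is 0 or 1, so it is never
negative. By~(\ref{eqrow}), every product $A_{i_1}\cdots A_{i_r}$ has trace at
most $N$. Therefore, for every $r\geq0$,
$$
\E_x\Tr S_x^r
=\sum_{i_1,\ldots,i_r}\E_x[x_{i_1}\cdots x_{i_r}]\,\Tr(A_{i_1}\cdots A_{i_r})
\leq N\,\E_x(x_1+\cdots+x_n)^r.
$$
Multiply by $t^r/r!$, where $t>0$, and sum over $r$. With~(\ref{eqeig}) this
gives
$$
e^{t(2p-1)n}\leq\E_x\Tr e^{tS_x}\leq N\,\E_x\,e^{t(x_1+\cdots+x_n)}=N(\cosh t)^n.
$$
Choose $t$ with $e^{2t}=p/(1-p)$. Then $e^t/\cosh t=2p$ and
$e^{-t}/\cosh t=2(1-p)$, so
$$
N^{1/n}\geq\frac{e^{tp}\,e^{-t(1-p)}}{\cosh t}
=(2p)^p\,\bigl(2(1-p)\bigr)^{1-p}=2^{1-H(p)}.
$$
\end{proof}

\subsection{Exponential lower bound for the code length}

\begin{theorem}\label{thmain}
Every $(2,\delta,\eps)$-LDC $C:\pmo^n\to\pmo^m$ has $m\geq2^{cn-1}$, where
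$$
c=1-H(1/2+\delta\eps/4)\ \geq\ 1-H(1/2+3\delta\eps/14).
$$
\end{theorem}

\begin{proof}
The matrices and vectors of Theorem~\ref{thmatrix} satisfy
$v_x^TS_xv_x\geq\delta\eps n/2$. Apply Theorem~\ref{thdim} with $N=2m$ and
$p=1/2+\delta\eps/4$. The two constants compare as stated because $H$
decreases on $[1/2,1]$.
\end{proof}

\noindent{\bf Remarks:}

{\bf (1)} The bound holds for {\em adaptive\/} decoders with the same
constant. Now the coins determine a first query $j$, a second query $k_a$ for
each first answer $a$, and the output $f(a,b)$. Define the load as
$d_i(h)=\Pr[j=h]+\frac12\sum_a\Pr[k_a=h]$, which still sums to~2. In
Lemma~\ref{lemsmooth}, overwrite the heavy positions by independent fair bits
instead of 1s. After a heavy first query the old decoder then asks for each
$k_a$ with probability $1/2$, so the bound on the loads is unchanged. In
Theorem~\ref{thmatrix}, set $F_{(j,a),(k_a,b)}=f(a,b)$. Then $v_x^TFv_x$ is
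again the output divided by $m$. Row $(h,b)$ of $F^T$ has one nonzero entry
for each $a$ with $k_a=h$, so this row of $\E[F+F^T]$ again has absolute sum
at most $2d_i(h)$.

{\bf (2)} The proof of Theorem~\ref{thdim} also gives Nayak's bound, which
explains why the entropy function appears. It applies to Hermitian matrices of
operator norm at most~1, since their products have trace at most $N$ in
absolute value. If $x_i$ can be recovered with probability at least $p$ from
an $N$-dimensional state $\rho_x$ by the measurement $\{E_i,I-E_i\}$, take
$A_i=2E_i-I$. The largest eigenvalue of $S_x$ is then at least
$\Tr(\rho_xS_x)\geq(2p-1)n$. See~\cite{hrs} for more on the link between
signed sums of matrices and quantum communication.

\appendix

\section{Larger Alphabets and an Exponent Linear in $\delta$}\label{app}

The definition of a non-adaptive $(2,\delta,\eps)$-LDC makes sense for
codewords over any finite alphabet $\Sigma$, with $f:\Sigma^2\to\pmo$.
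Lemma~\ref{lemsmooth} holds with any fixed symbol in place of~1. To gain a
factor of order $1/\delta$ in the exponent, we use that the {\em average\/}
load is only $2/m$. We group the terms of the trace by pairings, a standard
device in moment bounds (see, e.g.,~\cite{buchholz}).

\begin{theorem}
If $C:\pmo^n\to\Sigma^m$ is a $(2,\delta,\eps)$-LDC with a non-adaptive
decoder and $|\Sigma|=s$, then
$$
sm\geq\exp\left(\frac{\delta\eps^2n}{4s^2}\right).
$$
\end{theorem}

\begin{proof}
Use the decoder of Lemma~\ref{lemsmooth}, and index $N=sm$ coordinates by
$[m]\times\Sigma$. For input $i$, let $G_i=\E[F+F^T]$, where $F$ holds the
$s\times s$ truth table of $f$ as in Theorem~\ref{thmatrix}. Row $(h,a)$ of
$G_i$ has absolute sum at most $s\,d_i(h)$. The 0/1 indicator vector $z_x$ of
the coordinates $(h,C(x)_h)$ satisfies $x_i\,z_x^TG_iz_x\geq4\eps$.

Define weights
$$
w_h=\frac2m+\frac1n\sum_{i=1}^nd_i(h),\qquad\mbox{so that}\qquad\sum_hw_h=4.
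$$
Let $W$ be diagonal with entry $sw_h$ at $(h,a)$, and put $B_i=W^{-1}G_i$ and
$R_x=\sum_ix_iB_i$. Row $(h,a)$ of $B_i$ has absolute sum at most
$d_i(h)/w_h$. Hence every coordinate $u$ satisfies
\begin{equation}\label{eqtwo}
\sum_{u'}|(B_i)_{uu'}|\leq\frac2\delta\quad\mbox{for each }i,
\qquad\mbox{and}\qquad\sum_i\sum_{u'}|(B_i)_{uu'}|\leq n.
\end{equation}
The matrix $R_x$ is similar to the symmetric matrix
$W^{-1/2}(\sum_ix_iG_i)W^{-1/2}$. Since $z_x^TWz_x=4s$, the vector
$W^{1/2}z_x/\sqrt{4s}$ has unit length. Applying~(\ref{eqeig}) to it gives
$\Tr e^{tR_x}\geq e^{t\eps n/s}$ for all $t>0$.

Next we bound the moments. The odd ones vanish, because $R_{-x}=-R_x$. The
moment $\E_x\Tr R_x^{2r}$ is the sum of $\Tr(B_{i_1}\cdots B_{i_{2r}})$ over
the sequences in which every index occurs an even number of times. Each such
sequence is constant on the pairs of at least one of the $(2r)!/(2^rr!)$
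partitions of $[2r]$ into pairs. Fix a partition and a coordinate $u_0$. The
corresponding diagonal entries contribute at most
$$
\sum_{i_1,\ldots,i_{2r}}\ \sum_{u_1,\ldots,u_{2r}}\
\prod_{\ell=1}^{2r}|(B_{i_\ell})_{u_{\ell-1}u_\ell}|,
$$
where the first sum is over sequences that are constant on the pairs.
Eliminate the factors in the order $\ell=2r,\ldots,1$ using~(\ref{eqtwo}).
If $\ell$ is the later member of its pair, summing over $u_\ell$ costs at most
$2/\delta$. If it is the earlier member, summing over both $i_\ell$ and
$u_\ell$ costs at most $n$. The displayed sum is thus at most $(2n/\delta)^r$.
Adding over all partitions and all $u_0$, we obtain
$$
e^{t\eps n/s}\leq\E_x\Tr e^{tR_x}
\leq N\sum_{r\geq0}\frac{t^{2r}}{2^r\,r!}\left(\frac{2n}{\delta}\right)^r
=Ne^{t^2n/\delta}.
$$
Taking $t=\delta\eps/(2s)$ gives the theorem.
\end{proof}

\end{document}
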